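# Characterizing Synthesis Under Assumptions in LTL Costs Two Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

In synthesis under assumptions, an LTL formula $\omega$ stands for the set of environment strategies that enforce it. The implication $\omega\supset\gamma$ tells us whether a goal $\gamma$ can be achieved, but the strategies that realize it may be only some of the solutions. We ask how long an LTL formula over the same atoms must be if it is to be realized by *exactly* the solutions. For assumptions of size $n$, the worst-case cost is $2^{2^{\Theta(n)}}$. The lower bound holds for safety assumptions with linearly many atoms and a fixed reachability goal, and it also applies to alternating automata. The upper bound is a direct construction. The same bounds hold for LTLf, among strategies that always stop. If past operators are allowed and repeated subformulas are counted once, then size $2^{\mathrm{poly}(n)}$ suffices if and only if EXPTIME has circuits of quasi-polynomial size.

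## 1 Introduction

An agent that plans relies on a model of its environment. Aminof, De Giacomo, Murano and Rubin (2018; 2019) proposed to read such a model as a set of environment strategies. An LTL formula $\omega$ denotes the strategies that enforce $\omega$ against every agent, and a plan is a solution for a goal $\gamma$ if it achieves $\gamma$ against each of them. They proved that a solution exists exactly when $\omega\supset\gamma$ is realizable. They also showed that a solution need not realize this implication.

The mismatch is harmless if any plan will do. It matters if we want to verify a given plan, or to find a small one. Indeed, there can be a one-state solution when every strategy for the implication needs doubly exponentially many states (Example 1). So one would like to know:

> *Which LTL formula is realized by exactly the solutions?*

An environment that enforces $\omega$ must be ready for actions that the agent never takes, and so some models of $\omega$ can never occur. Aminof, De Giacomo, Rubin and Zuleger (2024) call the set of remaining traces the *core* of $\omega$. They show how to compute a representation of it, and prove that it is LTL-definable. Putting the core in place of $\omega$ repairs the implication. This leaves a quantitative question:

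> *How long does such a formula have to be?*

As we will see, this is the same as asking:

> *How much shorter can an assumption be when it is read as a set of strategies than when it must describe the possible traces?*

We give the following answers, where $n$ is the size of the assumption and all formulas use the atoms of the given problem.

1. There are safety assumptions of size $O(n)$ such that, for a fixed reachability goal, every LTL formula realized by exactly the solutions has at least $2^{2^n}$ distinct subformulas. Every one-way alternating automaton needs as many states (Theorem 4).
2. The core always has an LTL formula with $2^{2^{O(n)}}$ symbols (Theorem 7). A planning domain contributes only a singly exponential factor (Theorem 8).
3. With past operators, $2^{\mathrm{poly}(n)}$ distinct subformulas always suffice for the core if and only if EXPTIME has circuits of quasi-polynomial size (Theorem 9).
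4. Both doubly exponential bounds hold for LTLf, where we compare strategies that always stop (Theorem 10).

Thus reading assumptions as strategies gains up to two exponentials in succinctness, although synthesis under assumptions is no harder than ordinary synthesis.

We know of no earlier lower bound for this problem. The general route to an upper bound is to build a counter-free deterministic automaton of doubly exponential size and to apply the triply exponential translation into LTL of Boker, Lehtinen and Sickert (2022). This gives five exponentials. We get two by working with the formula itself. The main step is a change of coordinates that makes the backward evaluation of any LTL formula monotone (Lemma 5).

## 2 Synthesis and Linear-time Assumptions

We use the setting of Aminof et al. (2018). The atoms are split into finite sets $E$, controlled by the environment, and $A$, controlled by the agent. A *trace* is an infinite sequence $\pi=\pi_0\pi_1\cdots$ of *letters* from $2^{E\cup A}$. We write $\pi_{<e}$ for $\pi_0\cdots\pi_{e-1}$.

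In each round the environment picks a *state* $s\subseteq E$, and then the agent picks an *action* $a\subseteq A$. Strategies are maps $\sigma_{\sf env}:(2^A)^*\to 2^E$ and $\sigma_{\sf ag}:(2^E)^+\to 2^A$. A trace *complies* with a strategy if all moves of that player are the prescribed ones. A strategy *realizes* a property if every trace complying with it has the property. We use logical connectives for sets of traces as well as for formulas.

An *environment assumption* is a formula $\omega$ that some environment strategy realizes. An agent strategy *solves* $(\omega,\gamma)$ if its play against every environment strategy realizing $\omega$ satisfies $\gamma$.

**Linear temporal logic.** LTL formulas are built from atoms with $\neg$, $\vee$, $\mathsf X$ and $\mathsf U$. We use the usual abbreviations, including $\mathsf F$ and $\mathsf G$. The *size* $|\varphi|$ is the number of symbols of $\varphi$, and $\|\varphi\|\le|\varphi|$ is the number of its distinct subformulas.

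A formula of size $n$ has an equivalent deterministic parity automaton with $2^{2^{O(n)}}$ states and $2^{O(n)}$ colors (Vardi and Wolper 1994; Piterman 2007). This automaton, and the set of its states from which the environment can force acceptance, can be computed in time $2^{2^{O(n)}}$ (Grädel, Thomas and Wilke 2002).

**Types and summaries.** We recall that LTL can be evaluated deterministically from right to left (see, e.g., Wilke 1999). Fix a formula and list its distinct subformulas as $\theta_1,\dots,\theta_m$, each after its own proper subformulas. A *type* is any vector $t\in\{0,1\}^m$, and $t(\theta_k)$ is its $k$th bit. The type $\mathrm{tp}(v)$ of a trace $v$ records which subformulas $v$ satisfies.

For a letter $z$ and a type $t$, let $\delta_z(t)$ be the unique type $t'$ with

$$
\begin{aligned}
t'(p)&=[\,p\in z\,], & t'(\neg\varphi)&=\neg t'(\varphi),\\
t'(\mathsf X\varphi)&=t(\varphi), & t'(\varphi\vee\chi)&=t'(\varphi)\vee t'(\chi),\\
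&& t'(\varphi\,\mathsf U\,\chi)&=t'(\chi)\vee\big(t'(\varphi)\wedge t(\varphi\,\mathsf U\,\chi)\big).
\end{aligned}
\tag{1}
$$

The *summary* of a finite word $u=z_0\cdots z_{e-1}$ is the map $\delta_u=\delta_{z_0}\circ\cdots\circ\delta_{z_{e-1}}$. The empty word has the identity as its summary. By the semantics of LTL,

$$\mathrm{tp}(uv)=\delta_u(\mathrm{tp}(v)).\tag{2}$$

## 3 Characterizing Synthesis under Assumptions

In this section we define the problem and reduce it to that of defining the core.

**Definition 1 (Characterization).** A property $\psi$ of traces over $E\cup A$ *characterizes* $(\omega,\gamma)$ if the agent strategies that realize $\psi$ are exactly those that solve $(\omega,\gamma)$.

The implication can be far from a characterization.

**Example 1.** Let $E=\{p_1,\dots,p_n,d\}$ and $A=\{r\}$, and call a valuation of the $p_i$ an *item*. If $d$ occurs, then

$$\mathit{seen}\doteq\neg d\;\mathsf U\;\Big(\neg d\wedge\bigwedge_i\big(p_i\leftrightarrow(\neg d\,\mathsf U\,(d\wedge p_i))\big)\Big)$$

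says that the item at the first $d$ has appeared before. Put

$$\omega\doteq(\neg d\,\mathsf U\,(d\wedge r))\supset\mathit{seen},\qquad \gamma\doteq\mathsf G\neg r\wedge(\mathsf F d\supset\mathit{seen}).$$

The environment can realize $\omega$ by never raising $d$. Any strategy realizing $\omega$ must repeat an item when it first raises $d$, since the agent might reply with $r$. Hence "never raise $r$" is a solution.

A strategy realizing $\omega\supset\gamma$ must instead raise $r$ at the first $d$ exactly if the item is new. It has to remember the set of items seen so far, and so needs $2^{2^n}$ states.

**Definition 2 (Core; Aminof et al. 2024).** The set $\mathrm{core}(\omega)$ consists of the traces that comply with some environment strategy realizing $\omega$.

Call a finite word $u$ *winning* if the environment can realize $\{v: uv\models\omega\}$. The next lemma collects two basic facts about the core. We claim no novelty for them and include the proof for completeness.

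**Lemma 1.** *Let $\omega$ be an environment assumption.*

1. *For every $\gamma$, the property $\mathrm{core}(\omega)\supset\gamma$ characterizes $(\omega,\gamma)$.*
2. *A trace $\pi$ is in $\mathrm{core}(\omega)$ iff $\pi\models\omega$ and, for every position $e$ and action $a$, the word $\pi_{<e}\cdot((\pi_e\cap E)\cup a)$ is winning.*

*Proof.* For 1, the plays of $\sigma_{\sf ag}$ against strategies realizing $\omega$ are exactly the traces in the core that comply with $\sigma_{\sf ag}$.

For 2, suppose $\pi$ complies with a strategy realizing $\omega$. Then $\pi\models\omega$. Each of the listed words can arise against this strategy, and continuing with the strategy shows that the word is winning.

Conversely, let the environment follow $\pi$ as long as the agent does. The agent's first deviation produces one of the listed words, and the environment then switches to a strategy witnessing that the word is winning. The resulting strategy realizes $\omega$, and $\pi$ complies with it. ∎

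A problem may have several inequivalent characterizations, and one might hope to find a short one that avoids the core. A very simple goal rules this out.

**Lemma 2.** *Let $r\in A$. Every property that characterizes $(\omega,\mathsf F r)$ is equivalent to $\mathrm{core}(\omega)\supset\mathsf F r$.*

*Proof.* Let $\psi$ be such a property and put $L\doteq\mathrm{core}(\omega)\supset\mathsf F r$. By Lemma 1, the same agent strategies realize $\psi$ and $L$. For a trace $\pi$, let $\sigma_\pi$ follow $\pi$ as long as the environment does, and play $\{r\}$ otherwise. The traces complying with $\sigma_\pi$ are $\pi$ and some traces that satisfy $\mathsf F r$.

If $\pi\models\mathsf F r$, then $\sigma_\pi$ realizes $L$, hence $\psi$, and so $\pi\models\psi$. Thus both $\psi$ and $L$ hold on all traces satisfying $\mathsf F r$. For arbitrary $\pi$ it follows that $\pi\models\psi$ iff $\sigma_\pi$ realizes $\psi$, iff $\sigma_\pi$ realizes $L$, iff $\pi\in L$. ∎

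If $r$ does not occur in $\omega$, then the core does not depend on $r$, by Lemma 1(2). Any formula $\psi$ characterizing $(\omega,\mathsf F r)$ then yields the definition $\neg\psi[\mathsf{false}/r]$ of the core. So, apart from the size of the goal, characterizing the solutions and defining the core have the same worst-case cost.

## 4 Assumptions with Long Characterizations

In this section we prove the lower bound. Let $E=\{p_0,\dots,p_n,d\}$ and $A=\{r\}$. Items are now vectors in $\{0,1\}^{n+1}$. The positions where $d$ holds are delimiters, and they cut the other positions into *blocks*. A *request* is a delimiter at which the agent raises $r$. The assumption is:

> *The item just after the first request occurs both in the first block and in the block that the request closes.*

To write this in LTL, put

$$
\mathit{req}\doteq d\wedge r,\qquad Q(\alpha)\doteq\neg\mathit{req}\;\mathsf U\;(\mathit{req}\wedge\alpha),\qquad
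\mathit{hit}\doteq\neg d\wedge\bigwedge_{i=0}^n\big(p_i\leftrightarrow Q(\mathsf Xp_i)\big).
$$

Before the first request, $\mathit{hit}$ holds exactly at the non-delimiters whose item equals the one following that request. The assumption is therefore expressed by

$$
\omega_n\doteq Q(\mathsf X\,\mathsf{true})\supset\Big((\neg d\;\mathsf U\;\mathit{hit})\wedge\big(\neg\mathit{req}\;\mathsf U\;(\mathit{hit}\wedge(\neg d\;\mathsf U\;\mathit{req}))\big)\Big).
$$

This formula has size $O(n)$. It defines a safety property, since any violation is settled one step after the first request. The environment realizes it by never raising $d$.

The formula compares only one pair of blocks. However, the environment does not know when the request will come, so it must make *every* completed block meet the first one.

For $f:\{0,1\}^n\to\{0,1\}$, let $B_f\subseteq\{0,1\}^{n+1}$ be the graph of $f$, and let $\overline{B_f}$ be its complement. Then $B_f$ meets $\overline{B_{f'}}$ iff $f\ne f'$. We define two kinds of words, in which $r$ is always false.

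- The finite word $u_f$ lists $B_f$ and ends with a delimiter.
- For a set $\mathcal F$ of such functions, the trace $v_{\mathcal F}$ lists $\overline{B_{f'}}$ followed by a delimiter, for each $f'\in\mathcal F$ in turn. It then repeats the letter $\emptyset$ forever.

**Lemma 3.** *$u_fv_{\mathcal F}\in\mathrm{core}(\omega_n)$ iff $f\notin\mathcal F$.*

*Proof.* If $f\notin\mathcal F$, then every completed block, including the first, meets $B_f$. Let the environment play its part of $u_fv_{\mathcal F}$ until the first request, if there is one, and then play a common item. This strategy realizes $\omega_n$, and the trace complies with it.

If $f\in\mathcal F$, take any environment strategy with which the trace complies. Let the agent first raise $r$ at the delimiter that closes $\overline{B_f}$. No item lies in both blocks, so the play violates $\omega_n$. ∎

**Theorem 4.** *Every LTL formula $\psi$ that defines $\mathrm{core}(\omega_n)$, or that characterizes $(\omega_n,\mathsf F r)$, has $\|\psi\|\ge 2^{2^n}$. Every one-way alternating parity automaton with either property has at least $2^{2^n}$ states.*

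*Proof.* By Lemma 2, on traces without $r$ the formula $\psi$ defines the core or its complement. Let $\mathcal F\neq\mathcal F'$, and pick $f$ in exactly one of them. By Lemma 3, $\psi$ distinguishes $u_fv_{\mathcal F}$ from $u_fv_{\mathcal F'}$. Applying (2) to $\psi$ gives $\mathrm{tp}(v_{\mathcal F})\ne\mathrm{tp}(v_{\mathcal F'})$. There are $2^{2^{2^n}}$ sets $\mathcal F$ and only $2^{\|\psi\|}$ types, which gives the bound.

For an alternating automaton, replace $\mathrm{tp}(v)$ by the set of states from which $v$ is accepted. Together with $u$, this set determines whether $uv$ is accepted, so the same count applies. ∎

Formulas of linear dynamic logic (LDL) translate into alternating automata with linearly many states (Faymonville and Zimmermann 2017). Hence LDL also needs size $\Omega(2^{2^n})$.

**Remark 1 (On the number of atoms).** Four atoms suffice for a doubly exponential gap. Spell each item over $n+1$ consecutive positions with a single atom $p$, and mark its first position with an atom $o$. Replace $\mathit{hit}$ by $o\wedge\neg d\wedge\bigwedge_i(\mathsf X^ip\leftrightarrow Q(\mathsf X^{i+1}p))$. The assumption now has size $O(n^2)$, and the proofs of Lemma 3 and Theorem 4 are unchanged.

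## 5 Constructing a Characterization

In this section we prove the matching upper bound. Fix $\omega$ of size $n$, with subformulas $\theta_1,\dots,\theta_m$. By Lemma 1 and (2), what we need to express is that some prefix of the trace has a given summary.

The difficulty is that a summary describes what the subformulas would evaluate to under every hypothetical continuation of the prefix. An LTL formula sees only the actual continuation, and its subformulas have no marker for where the prefix ends. We deal with this by recording how a hypothetical evaluation differs from an actual one.

**Twisting a formula.** A *twist* is a vector $c\in\{0,1\}^m$. We order twists lexicographically, with $c_1$ most significant. The formulas $\theta_k^c$ are defined by induction on $k$:

- apply the outermost operator of $\theta_k$ to the formulas $\varphi^c$, for its immediate subformulas $\varphi$ (an atom is left as it is);
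- negate the result if $c_k=1$.

Thus $\theta_k^c$ has size $O(n)$ and depends only on $c_1,\dots,c_k$.

Given a trace $\pi$ and a position $i$, let $T_i(c)$ be the type whose $k$th bit is the truth value of $\theta_k^c$ at $(\pi,i)$. This bit is the exclusive-or of $c_k$ with a function of $c_1,\dots,c_{k-1}$. Hence *$T_i$ is a bijection from twists to types*, and we may use twists as names for types at position $i$. When evaluation moves one step to the left, the name cannot increase.

**Lemma 5 (Monotonicity).** *If $T_i(b)=\delta_{\pi_i}(T_{i+1}(c))$, then $b\le c$.*

*Proof.* Write $t=T_{i+1}(c)$ and $t'=T_i(b)$. Suppose $b>c$, and let $k$ be the first index at which they differ. Then $c_k=0$ and $b_k=1$. Moreover $\varphi^b=\varphi^c$ for every proper subformula $\varphi$ of $\theta_k$. Hence $\theta_k^b=\neg\theta_k^c$, and $t'(\theta_k)$ is the value of $\neg\theta_k^c$ at $i$.

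We now compute $t'(\theta_k)$ from (1).

- If $\theta_k$ is an atom, a negation or a disjunction, we get the value of $\theta_k^c$ at $i$.
- If $\theta_k=\mathsf X\varphi$, we get the value of $\varphi^c$ at $i+1$, which is the value of $\theta_k^c$ at $i$.
- If $\theta_k=\varphi\,\mathsf U\,\chi$, we get the value at $i$ of $\chi^c\vee(\varphi^c\wedge\mathsf X\theta_k^c)$. Since $c_k=0$, we have $\theta_k^c=\varphi^c\,\mathsf U\,\chi^c$. So this too is the value of $\theta_k^c$ at $i$.

Each case is a contradiction. ∎

Names and their changes are described by formulas of size $O(n^2)$.

- The formula $\mathit{is}_{c,t}$ is the conjunction of the $\theta_k^c$ with $t_k=1$ and the $\neg\theta_k^c$ with $t_k=0$. It holds at $i$ iff $T_i(c)=t$.
- The formula $\mathit{step}_{b,c}$ is the conjunction of the $m$ equations (1), written as equivalences, with $\theta^b$ for $t'(\theta)$, with $\mathsf X\theta^c$ for $t(\theta)$, and with $p$ for $[\,p\in z\,]$. It holds at $i$ iff $T_i(b)=\delta_{\pi_i}(T_{i+1}(c))$.

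**Quantifying over prefixes.** We now follow all hypothetical evaluations at once.

**Lemma 6.** *Let $P$ be a map from types to types, and let $\beta$ be an LTL formula. In time $2^{2^{O(n)}}|\beta|$ one can write an LTL formula $\langle P\rangle\beta$ that holds on $\pi$ iff there is a position $e$ with $\delta_{\pi_{<e}}=P$ and $(\pi,e)\models\beta$.*

*Proof.* A *frame* is a map $g$ from types to twists. Frames are partially ordered pointwise. Put

$$
\mathit{Start}_g\doteq\bigwedge_t\mathit{is}_{g(t),P(t)},\qquad
\mathit{Step}_{g,h}\doteq\bigwedge_t\mathit{step}_{g(t),h(t)},\qquad
\mathit{End}_g\doteq\bigwedge_t\mathit{is}_{g(t),t}.
$$

Fix $e$. Since each $T_i$ is a bijection, there is exactly one sequence of frames $g_0,\dots,g_e$ such that $\mathit{End}_{g_e}$ holds at $e$ and $\mathit{Step}_{g_i,g_{i+1}}$ holds at $i$ for all $i<e$. It is given by

$$g_i(t)=T_i^{-1}\big(\delta_{\pi_i\cdots\pi_{e-1}}(t)\big).$$

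For this sequence, $\mathit{Start}_{g_0}$ holds at $0$ iff $\delta_{\pi_{<e}}=P$.

By downward induction on frames, define

$$
\Psi_g\doteq\mathit{Step}_{g,g}\;\mathsf U\;\Big((\mathit{End}_g\wedge\beta)\vee\bigvee_{h>g}(\mathit{Step}_{g,h}\wedge\mathsf X\Psi_h)\Big).
$$

We claim that $\Psi_g$ holds at $i$ iff there are $e\ge i$ and frames $g=g_i,\dots,g_e$ such that $\mathit{Step}_{g_j,g_{j+1}}$ holds at each $j\in[i,e)$ and $\mathit{End}_{g_e}\wedge\beta$ holds at $e$. By Lemma 5, every such sequence is non-decreasing. So it stays at $g$ until it either ends or moves to some $h>g$. These are the two cases in $\Psi_g$, and the claim follows by downward induction. Therefore

$$\langle P\rangle\beta\doteq\bigvee_g(\mathit{Start}_g\wedge\Psi_g)$$

has the required meaning.

It remains to count symbols. Let $K=2^m\le2^n$. There are $K^K$ frames. A strictly increasing chain of frames has at most $K(K-1)+1\le K^2$ members. When $\langle P\rangle\beta$ is written out in full, the occurrences of the formulas $\Psi_g$ correspond to such chains, so there are at most $K^2K^{K^3}$ of them. Each contributes $O(Kn^2+|\beta|)$ symbols of its own, counting the $\mathit{Start}$ or $\mathit{Step}$ formula in front of it. The total is $2^{2^{O(n)}}|\beta|$, and the same bound holds for the time. ∎

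**Defining the core.** Atoms that do not occur in $\omega$ have no effect on which words are winning, so we ignore them. Call a pair $(P,s)$ *losing* if there are a finite word $u$ with $\delta_u=P$ and an action $a$ such that $u\cdot(s\cup a)$ is not winning. By (2), the choice of $u$ among the words with summary $P$ is irrelevant.

> **Alg 1. Defining the core in LTL**
> Given an environment assumption $\omega$.
> 1. Find a word $u$ for each summary, by breadth-first search using $\delta_{uz}=\delta_u\circ\delta_z$.
> 2. Solve the game on a deterministic parity automaton for $\omega$. Run the automaton on the words $u\cdot(s\cup a)$ to find the losing pairs.
> 3. For each summary $P$, write a Boolean formula $\mathit{lose}_P$ over $E$ for the set of $s$ such that $(P,s)$ is losing.
> 4. Return $\widehat\omega\doteq\omega\wedge\bigwedge_P\neg\langle P\rangle\mathit{lose}_P$.

There are at most $K^K=2^{2^{O(n)}}$ summaries, and each $\mathit{lose}_P$ has size $O(n2^n)$. By Lemmas 1(2) and 6, $\widehat\omega$ defines the core. With Lemma 1(1) we obtain:

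**Theorem 7.** *For every LTL environment assumption $\omega$, one can compute an LTL formula $\widehat\omega$ defining $\mathrm{core}(\omega)$ in time and size $2^{2^{O(|\omega|)}}$. For every LTL goal $\gamma$, the formula $\widehat\omega\supset\gamma$ characterizes $(\omega,\gamma)$.*

By Theorem 4, this is optimal up to the constant in the top exponent. Note that the upper bound counts all symbols, while the lower bound holds even if repeated subformulas are shared.

## 6 Characterizing Planning under Assumptions

In this section we separate the cost of the domain from that of the assumption. A domain $D$ is given by Boolean formulas for its initial states, its preconditions $\mathit{pre}$, and its transitions. Its size $|D|$ counts these formulas and the atoms.

Aminof et al. (2018) associate with $D$ an LTL formula $\omega_D$ of size $O(|D|)$. It says that the first state is initial, and that each transition is legal as long as all preceding actions satisfied $\mathit{pre}$. Planning for $\gamma$ in $D$ under $\omega$ is the problem $(\omega_D\wedge\omega,\gamma)$. Theorem 7 gives a bound that is doubly exponential in $|D|$, and we can do better.

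**Theorem 8.** *If $\omega_D\wedge\omega$ is an LTL environment assumption, then its core is defined by an LTL formula of size $2^{O(|D|)}\cdot2^{2^{O(|\omega|)}}$.*

*Proof.* Let $\pi\models\omega_D$, $u=\pi_{<e}$ and $s=\pi_e\cap E$. Consider traces $v$ whose first state is $s$. If $\mathit{pre}$ fails somewhere in $u$, then $uv\models\omega_D$ for all such $v$. Otherwise $uv\models\omega_D$ iff $v$ satisfies the transition part of $\omega_D$.

So the condition at position $e$ in Lemma 1(2), for $\omega_D\wedge\omega$, depends only on $s$, on the summary of $u$ for $\omega$, and on whether $\mathit{pre}$ fails in $u$.

Take a fresh atom $q$, interpreted as $\neg\mathit{pre}$, and use summaries for the formula $\omega\wedge\mathsf Fq$. Such a summary $P$ determines the summary for $\omega$. It also determines whether $q$ occurs in $u$, since this is the $\mathsf Fq$-bit of $P(0,\dots,0)$.

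Thus, given $P$, failure of the condition at $e$ is described by a Boolean formula $\mathit{lose}_P$ over $E$ of size $2^{O(|D|)}$. The core is defined by $\omega_D\wedge\omega\wedge\bigwedge_P\neg\langle P\rangle\mathit{lose}_P$, with $\neg\mathit{pre}$ substituted for $q$. Lemma 6 gives the size bound. ∎

## 7 Adding Past Operators

In this section we ask whether past operators save an exponential. PLTL extends LTL with $\mathsf Y$ ("there is a previous position, and there") and $\mathsf S$ ("since"). A formula defines the set of traces on which it holds at position $0$.

A PLTL formula $\psi$ has an equivalent nondeterministic Büchi automaton with $2^{O(\|\psi\|)}$ states (Lichtenstein, Pnueli and Zuck 1985; Vardi and Wolper 1994). So Theorem 4 gives $\|\psi\|=\Omega(2^n)$ for the core of $\omega_n$. Whether one exponential is enough is equivalent to an open problem in circuit complexity.

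**Theorem 9.** *The following are equivalent:*

1. *There is a polynomial $q$ such that the core of every LTL environment assumption $\omega$ is defined by a PLTL formula $\psi$ with $\|\psi\|\le2^{q(|\omega|)}$.*
2. *Every language in EXPTIME has Boolean circuits of size $2^{(\log\ell)^{O(1)}}$ on inputs of length $\ell$.*

*Moreover, suppose that for some $\varepsilon>0$ a language in EXPTIME needs circuits of size $2^{\varepsilon\ell}$ for infinitely many $\ell$. Then, for infinitely many $n$, there is an assumption of size $O(n)$ whose core needs $2^{2^{\Omega(n)}}$ distinct subformulas in PLTL.*

*Proof of $2\to1$.* We first express the summary of the current prefix. For each twist $c$ and index $k\le m$, define by upward induction on $c$

$$
R_{c,k}\doteq(\mathsf Y\,\mathit{step}_{c,c})\;\mathsf S\;\Big((\neg\mathsf Y\,\mathsf{true}\wedge\theta_k^c)\vee\bigvee_{b<c}\mathsf Y(\mathit{step}_{b,c}\wedge R_{b,k})\Big).
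$$

We claim that its value at $e$ is the $k$th bit of $\delta_{\pi_{<e}}(T_e(c))$. For $e=0$, both are the value of $\theta_k^c$. For $e>0$, exactly one $b$ satisfies $\mathit{step}_{b,c}$ at $e-1$, and $b\le c$ by Lemma 5. Whether $b=c$ or $b<c$, the value of $R_{c,k}$ at $e$ is that of $R_{b,k}$ at $e-1$. Also $\delta_{\pi_{<e}}(T_e(c))=\delta_{\pi_{<e-1}}(T_{e-1}(b))$. The claim follows by induction on $e$.

Hence the value at $e$ of $\mathit{Bit}_{t,k}\doteq\bigvee_c(\mathit{is}_{c,t}\wedge R_{c,k})$ is the $k$th bit of $\delta_{\pi_{<e}}(t)$. Together these formulas have $2^{O(n)}$ distinct subformulas, where $n=|\omega|$.

Now consider the language of triples $(\omega,P,s)$ such that $(P,s)$ is losing for $\omega$. Write $P$ as a table of bits, and pad the input to a length $2^{\Theta(n)}$ that depends only on $\omega$. Steps 1 and 2 of Alg 1 put this language in EXPTIME. By hypothesis it has circuits of size $2^{n^{O(1)}}$.

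In the appropriate circuit, fix the bits of $\omega$ and the padding. Replace the table entries by the formulas $\mathit{Bit}_{t,k}$, and the bits of $s$ by the corresponding atoms. This gives a formula $C$ with $2^{n^{O(1)}}$ distinct subformulas. By Lemma 1(2), $\omega\wedge\mathsf G\neg C$ defines the core.

*Proof of $1\to2$ and of the last claim.* We adapt the usual simulation of alternating machines by games (Vardi and Stockmeyer 1985; Rosner 1992), placing the input in the trace.

Let $L\subseteq\{0,1\}^*$ be in EXPTIME. It is accepted by a one-tape alternating machine $M$ in polynomial space, all of whose computations halt (Chandra, Kozen and Stockmeyer 1981). We may assume that every configuration has two successors, numbered $0$ and $1$. We may also assume that the two successors of an initial configuration coincide, and that halting configurations repeat.

For inputs of length $\ell$, take the least $n\geq2$ such that configurations fit in $N-2$ tape squares, where $N=2^n$. Then $N$ is polynomial in $\ell$.

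*The assumption.* The environment writes a computation $\#C_0\#C_1\#\cdots$, one symbol per round, using one atom for each symbol. In each round, each player also sets a choice bit. A *cell* is a symbol together with these two bits. The successor of a configuration is selected in the cell that holds the head. The environment's bit is used in existential states, and the agent's bit in universal states.

Consecutive configurations start $N-1$ positions apart. So there is a function $\mathit{next}$, depending only on $M$, that gives the correct symbol at position $i+N$ from the cells at $i$, $i+1$ and $i+2$. It returns $\#$ whenever the middle symbol is $\#$.

The environment also has counter atoms $k_1,\dots,k_n$, and the agent has atoms $r$ and $x$. Let $\mathit{count}$ say that the counter starts at $0$, that $k_1$ flips at every step, and that $k_{j+1}$ flips exactly when $k_j$ falls from $1$ to $0$. The counter then shows the position modulo $N$. Let $\mathit{ok}$ say that exactly one symbol is written and that it does not contain the rejecting state. With $Q'(\alpha)\doteq\neg r\,\mathsf U\,(r\wedge\alpha)$ and $\mathit{top}\doteq\bigwedge_jk_j$, put

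$$
\begin{aligned}
\mathit{same}&\doteq\bigwedge_j\big(k_j\leftrightarrow Q'(k_j)\big),\\
\mathit{near}&\doteq(\neg\mathit{top}\wedge\neg r)\;\mathsf U\;\big(\mathit{top}\wedge\neg r\wedge\mathsf X(\neg\mathit{top}\;\mathsf U\;r)\big),\\
\mathit{err}&\doteq\bigvee_{\text{cells }y_0,y_1,y_2}\Big(y_0\wedge\mathsf Xy_1\wedge\mathsf{XX}y_2\wedge Q'\big(\neg\mathit{next}(y_0,y_1,y_2)\big)\Big),\\
\omega_{M,n}&\doteq\mathsf Fx\vee\Big(\mathit{count}\wedge\mathsf G\,\mathit{ok}\wedge\neg\big(\neg r\;\mathsf U\;(\mathit{same}\wedge\mathit{near}\wedge\mathit{err})\big)\Big).
\end{aligned}
$$

Suppose $\mathit{count}$ holds. At position $i$, $\mathit{near}$ says that there is a next occurrence $j>i$ of $r$, with $r$ false at $i$, and that $\mathit{top}$ holds exactly once in $[i,j)$. Together with $\mathit{same}$, this means $j=i+N$. So the last conjunct says that the symbol at the first $r$ is correct, provided this $r$ exists and comes at position $N$ or later.

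The formula $\omega_{M,n}$ has size $O(n)$. It is an environment assumption, since the environment can count and write $\#$ forever.

*The traces.* For an input $w$ of length $\ell$, define $\pi_w$ as follows. Its first $N$ letters carry the correct counter and spell $\#C_0\#$, where $C_0$ is the initial configuration on $w$. The choice bits and $r$ are false, and $x$ holds only at position $N-1$. All later letters are $\emptyset$. We claim that

$$\pi_w\in\mathrm{core}(\omega_{M,n})\iff w\in L.\tag{3}$$

Suppose $w\in L$. Let the environment play its first $N$ moves as in $\pi_w$, and then keep counting and follow $\mathit{next}$. It chooses successors of existential configurations from which $M$ accepts. This is possible because each configuration is determined before its head cell is written. Once the agent has raised $x$, the environment plays $\emptyset$ instead. This strategy realizes $\omega_{M,n}$, and $\pi_w$ complies with it.

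Suppose $w\notin L$, and take any environment strategy with which $\pi_w$ complies. Let the agent play $\emptyset$ for $N$ rounds and never raise $x$. The environment still writes $\#C_0\#$, since it moves first in round $N-1$. From then on the agent chooses successors of universal configurations from which $M$ does not accept, and raises $r$ at the first symbol that disagrees with $\mathit{next}$. If $\mathit{count}$ or $\mathit{ok}$ fails, then $\omega_{M,n}$ fails. Otherwise some symbol is incorrect, because a correct computation would reach the rejecting state. Then the last conjunct fails. This proves (3).

*The circuit.* Let $\psi$ define the core, and let $S=\|\psi\|$. The trace $\pi_w$ is constant from position $N$ on. By induction, a subformula of nesting depth $j$ has a constant truth value from position $N+j$ on. So it suffices to evaluate all subformulas at positions $0,\dots,N+S$.

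The one-step expansion laws do this with $O(1)$ gates for each subformula and position. At the last position, $\mathsf X\varphi$ takes the value of $\varphi$, and $\varphi\,\mathsf U\,\chi$ takes the value of $\chi$. Each atom of $\pi_w$ is a constant, a bit of $w$, or the negation of such a bit. By (3), $L$ has a circuit of size $O(S(N+S))$ on inputs of length $\ell$.

Since $n=O(\log\ell)$, statement 1 makes this size quasi-polynomial. If instead the circuit needs size $2^{\varepsilon\ell}$, then $S\ge2^{\Omega(\ell)}\geq2^{2^{\Omega(n)}}$. ∎

## 8 Moving to Finite Traces

In this section we transfer the two main bounds to LTLf, that is, LTL on non-empty finite traces, where $\mathsf X\varphi$ is false at the last position (De Giacomo and Vardi 2013).

Following Aminof et al. (2018), the agent may now stop the play. We take plays to last at least one round. An environment strategy realizes $\omega$ if all its finite plays satisfy $\omega$. An agent strategy realizes $\psi$ if all its plays are finite and satisfy $\psi$. It solves $(\omega,\gamma)$ if its plays against strategies realizing $\omega$ are finite and satisfy $\gamma$. The core consists of the finite plays of environment strategies realizing $\omega$.

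A strategy that can run forever realizes no formula. We therefore restrict Definition 1 to agent strategies that stop against every environment. Lemma 1(1) then holds as before.

**Theorem 10.** *With this notion of characterization:*

1. *For every LTLf environment assumption $\omega$, the core is defined by an LTLf formula $\widehat\omega$ of size $2^{2^{O(|\omega|)}}$, and $\widehat\omega\supset\gamma$ characterizes $(\omega,\gamma)$ for every LTLf goal $\gamma$.*
2. *Read in LTLf, $\omega_n$ is an environment assumption. Every LTLf formula that defines its core, or that characterizes $(\omega_n,\mathsf Fr)$, has at least $2^{2^n}$ distinct subformulas.*

*Proof.* Equation (2) holds for non-empty finite $v$, and Lemma 5 holds at every position except the last. Lemma 6 uses the formulas $\mathit{Step}$ only at positions before $e$. Hence it holds for LTLf, with $e$ ranging over the positions of the trace.

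For 1, call a non-empty word $u$ winning if $u\models\omega$ and the environment can realize $\{v:uv\models\omega\}$. Lemma 1(2) holds with the same proof, except that the environment also switches strategy at the end of $\pi$. By (2), whether $u\cdot(s\cup a)$ is winning depends only on $\delta_u$, $s$ and $a$. So the formula in Step 4 of Alg 1, built from these losing pairs, defines the core.

For 2, the antecedent $Q(\mathsf X\,\mathsf{true})$ makes $\omega_n$ true on traces that have no position after a request. Lemma 3 therefore holds when $v_{\mathcal F}$ is cut after the first letter of its constant tail. Lemma 2 holds when $\sigma_\pi$ stops at the end of $\pi$, or just after answering a deviation with $\{r\}$. The counting argument of Theorem 4 is unchanged. ∎

## 9 Conclusion and Outlook

Solving a problem of synthesis under assumptions takes a formula of linear size, namely the implication. Describing all its solutions in LTL can take a doubly exponential one. The gap appears already when the agent has a single atom and only its first request matters.

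The closest work is that of Aminof et al. (2024), to whom the core and its LTL-definability are due. Sets of traces compatible with strategies are also central to the multi-agent assumptions of Aminof et al. (2025). Restricting a specification to its winning region appears earlier in the study of reactive safety (Ehlers and Finkbeiner 2011).

Our proofs use several known ideas. Lists of bit vectors, as in Example 1 and Section 4, are a standard source of succinctness gaps (Chandra, Kozen and Stockmeyer 1981; Laroussinie, Markey and Schnoebelen 2002; Kupferman and Vardi 2005). Here the possibility of a request forces a comparison for every block, which leads to counting sets of sets of vectors. The nested untils in Lemma 6 are the usual translation of automata whose only cycles are self-loops (Löding and Thomas 2000). Twisting is what gives the evaluation of an arbitrary formula this shape.

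Some questions remain. Over a fixed set of atoms, our bounds are $2^{2^{\Omega(\sqrt n)}}$ and $2^{2^{O(n)}}$. We have not shown that the dependence on the domain in Theorem 8 is optimal. Finally, our formula for the core has exponential nesting depth, and we do not know whether this is necessary.
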